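# Simulated Annealing with Constant or Increasing Temperature for Discrete Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alrefaei and Andradóttir (1999) proved that the state visited most often by simulated annealing at a constant temperature is eventually optimal, provided that the sample size per iteration tends to infinity. We show that a growing temperature can take the place of a growing sample size. We consider finite feasible sets with symmetric, connected neighborhoods, and independent unbiased replications with finite means. The temperatures $T_k$ are monotone and bounded away from zero, and the sample sizes $L_k$ have a finite or infinite limit. Almost sure convergence holds for every such problem if and only if $L_kT_k\to\infty$ and an explicit series condition on $\{T_k\}$ is met. In particular, one replication per iteration suffices when $T_k=k^a$ with $0<a<1/2$. If candidates are taken in a balanced deterministic order, the series condition relaxes to $\sum_k1/T_k=\infty$. For constant $L$ and $T$ and sub-Gaussian noise, we give a threshold on $LT$ that ensures convergence and is asymptotically sharp on long paths. Finally, when $L_kT_k\to\infty$, the series condition holds, and there is a unique optimum among at least three states, we find the exact error exponent of the method with random candidates. It does not depend on the noise.

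*(Simulated Annealing; Simulation Optimization; Almost Sure Convergence; Rates of Convergence)*

## 1. Introduction

Let $\mathcal S$ be a finite set of system configurations, and suppose that simulating configuration $x$ returns a random cost $H(x)$. We wish to solve

$$\min_{x\in\mathcal S}f(x),\qquad f(x)=E[H(x)].\tag{1}$$

The set of minimizers is denoted by $\mathcal S^*$.

In iteration $k$, simulated annealing compares its current state $x$ with a neighbor $z$. It estimates $f(z)-f(x)$ by an average $\bar\xi$ over $L_k$ replications, and it moves to $z$ with probability $\exp(-\bar\xi^+/T_k)$, where $T_k$ is the temperature and $y^+=\max\{y,0\}$. This probability is nonlinear in $\bar\xi$, so noise distorts the search even when $\bar\xi$ is unbiased.

The usual remedy is to make the noise vanish. Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) combine decreasing temperatures with increasingly precise estimates. Alrefaei and Andradóttir (1999) hold the temperature constant and, following Andradóttir (1995), report the state with the largest normalized number of visits. Their Theorem 4, which is the closest result to ours, states that this estimate converges almost surely to $\mathcal S^*$ if $L_k\to\infty$. They leave open how large a fixed sample size must be for the search to favor good states, and how fast their methods converge. Alkhamis and Ahmed (2004) treat the same estimate with an acceptance rule based on confidence intervals, and Hannig et al. (2006) study the visit frequencies of generalized annealing chains.

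A second remedy is to store and average past observations. It is used by Fox and Heine (1995), Alrefaei and Andradóttir (1999, Algorithm 2), Prudius and Andradóttir (2012), and Shah (2020), and it permits bounded sample sizes. However, selection by sample averages can have a polynomially decaying error probability under heavy tails. Kagrecha et al. (2022) obtain nearly exponential decay with robust estimators, assuming a finite moment of order greater than one. They also show that no procedure consistent on that class achieves exponential decay throughout it.

A third remedy is to change the acceptance rule. Ceperley and Dewing (1999) and Ball et al. (2018) obtain exact corrections for normal noise with known variance. The stochastic ruler method of Yan and Mukai (1992), modified by Alrefaei and Andradóttir (2001), compares observations with a uniform random variable. Its ranking of the states agrees with that of $f$ when the range of the ruler is wide enough for the problem at hand.

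This paper keeps the original acceptance rule and discards each observation after use. Our starting point is that a high temperature, like a wide ruler, acts as a linearization:

$$\log\frac{E\,e^{-\bar\xi^+/T}}{E\,e^{-(-\bar\xi)^+/T}}=-\frac{E\bar\xi}{T}+o\Big(\frac1T\Big)\qquad\text{as }T\to\infty .$$

To first order, the noise slows the two directions of a move equally, whatever its distribution. (Li (2026) studies a related first-order effect for noisy comparisons with small steps.) Heating also weakens the preference for good states, so it must be slow enough for that preference to remain visible in the visit counts.

Our main result, Theorem 4 below, identifies the admissible schedules exactly, among those with monotone temperatures bounded away from zero and convergent sample sizes. It contains Theorem 4 of Alrefaei and Andradóttir (1999), removes the requirement that $L_k\to\infty$, and adds an error bound. We know of no earlier convergence result for the original acceptance rule that uses a bounded number of fresh observations, stores none of them, and allows arbitrary integrable noise.

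The main result is proved in §2. In §3 we show that a deterministic order of candidates allows faster heating and gives a stronger error bound. In §4 both the temperature and the sample size are constant. In §5 we compute exact error exponents, and §6 concludes.

## 2. Simulated Annealing with a Monotone Temperature

We use the following assumptions.

**Assumption 1.** *The set $\mathcal S$ has $n<\infty$ elements, $\mathcal S^*\ne\mathcal S$, and $E|H(x)|<\infty$ for all $x$.*

**Assumption 2.** *The weights $R':\mathcal S\times\mathcal S\to[0,\infty)$ are symmetric and vanish on the diagonal. The graph with neighborhoods $N(x)=\{z:R'(x,z)>0\}$ is connected.*

Put $D(x)=\sum_zR'(x,z)$, $R(x,z)=R'(x,z)/D(x)$, and $W=\sum_xD(x)$.

**Assumption 3.** *A replication at two neighbors $x,z$ returns a pair $(H(x),H(z))$, independently of all other replications and of the past. Its joint distribution depends neither on the iteration nor on which of the two states is current.*

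Assumption 3 allows independent sampling as well as common random numbers. By a *problem* we mean a collection of data satisfying Assumptions 1 through 3, together with a starting state.

**Assumption 4.** *The deterministic sequence $\{T_k\}$ is positive and monotone, with limit $T\in(0,\infty]$. The deterministic sequence $\{L_k\}$ consists of positive integers and has a limit $L\le\infty$.*

We write

$$\beta_k=\frac1{T_k},\qquad B_k=\sum_{j=1}^k\beta_j,\qquad\gamma_k=\frac{B_k^2}{k}.$$

**Algorithm 1**

*Step 0:* Take the starting state $X_1$ and set $k=1$.

*Step 1:* Let $V_k(x)=\#\{j\le k:X_j=x\}$ and $U_k(x)=V_k(x)/D(x)$. Let $X_k^*$ be any maximizer of $U_k$.

*Step 2:* Draw a candidate $Z_k$ from $R(X_k,\cdot)$.

*Step 3:* Perform $L_k$ replications at $X_k,Z_k$. Let $\bar\xi$ be the average of the differences $H(Z_k)-H(X_k)$.

*Step 4:* With probability $\exp(-\bar\xi^+/T_k)$ set $X_{k+1}=Z_k$, and otherwise set $X_{k+1}=X_k$. Increase $k$ by one and return to Step 1.

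For constant $T_k$ this is Algorithm 1 of Alrefaei and Andradóttir (1999). We say that the algorithm *converges* if, with probability one, $X_k^*\in\mathcal S^*$ for all large $k$.

For neighbors $x,z$, let $\Delta_{xz}=f(z)-f(x)$. Let $\bar\xi_l(x,z)$ be an average of $l$ independent copies of $H(z)-H(x)$, with $\bar\xi_\infty(x,z)=\Delta_{xz}$. By Assumption 3, $\bar\xi_l(z,x)$ has the distribution of $-\bar\xi_l(x,z)$. For $\beta\ge0$ and $l\le\infty$, define

$$a_{\beta,l}(x,z)=E\,e^{-\beta\bar\xi_l(x,z)^+},\qquad d_{\beta,l}(x,z)=\log\frac{a_{\beta,l}(x,z)}{a_{\beta,l}(z,x)}+\beta\Delta_{xz}.$$

The antisymmetric function $d_{\beta,l}$ measures the distortion caused by noise, and it vanishes when $l=\infty$.

Let $P_{\beta,l}$ be the stochastic matrix with off-diagonal entries $R(x,z)a_{\beta,l}(x,z)$. A single subscript $k$ on $a$, $d$, or $P$ stands for $(\beta_k,L_k)$. Then $\{X_k\}$ is a Markov chain with transition matrices $P_k$.

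Throughout, $m=2\max_xE|H(x)|$, and $\|\cdot\|$ denotes the largest absolute entry. Constants, and the bounds implicit in $O(\cdot)$ and $o(\cdot)$, are deterministic. They may depend on the problem and the schedule.

**Lemma 1.** *Under Assumptions 1 through 4, the following hold for every pair of neighbors.*

*(a) $e^{-\beta m}\le a_{\beta,l}\le1$ and $|a_{\beta,l}-a_{\beta',l}|\le m|\beta-\beta'|$.*

*(b) $a_k-a_{\beta_k,L}=o(\beta_k)$.*

*(c) If $T=\infty$, then $1-a_k(x,z)=\beta_k(\alpha(x,z)+o(1))$, where $\alpha(x,z)-\alpha(z,x)=\Delta_{xz}$.*

*(d) If $L_kT_k\to\infty$, then $d_k=o(\beta_k)$.*

**Proof.** Since $E|\bar\xi_l|\le m$, part (a) follows from Jensen's inequality and the mean value theorem.

In (b), the difference is eventually zero if $L<\infty$. If $L=\infty$, its absolute value is at most $\beta_kE|\bar\xi_{L_k}-\Delta_{xz}|$, and the expectation tends to zero by the law of large numbers in $L^1$.

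For fixed $l$, dominated convergence gives

$$1-a_{\beta,l}(x,z)=\beta E[\bar\xi_l(x,z)^+]+o(\beta)\quad\text{as }\beta\to0.\tag{2}$$

Together with (b) and the identity $y^+-(-y)^+=y$, this proves (c) with $\alpha(x,z)=E[\bar\xi_L(x,z)^+]$.

If $T=\infty$, then (d) follows from (c). Otherwise $L=\infty$, so $d_k\to d_{1/T,\infty}=0$ while $\beta_k\to1/T>0$. □

By Lemma 1(a), each $P_{\beta,l}$ is irreducible. It need not be reversible. The next lemma is the path bound of Maes and Netočný (2013, Corollary II.2), adapted to our chain. Let $\ell\le n-1$ be the largest number of edges in a self-avoiding path of the graph.

**Lemma 2.** *Under Assumptions 1 through 3, the stationary distribution $\mu$ of $P_{\beta,l}$ satisfies*

$$\Big|\log\frac{\mu(x)/D(x)}{\mu(y)/D(y)}-\beta\big(f(y)-f(x)\big)\Big|\le\ell\,\|d_{\beta,l}\|\qquad\text{for all }x,y.$$

**Proof.** For a spanning tree $\tau$, let $w_\tau(x)$ be the product of the transition probabilities along its edges, all directed toward $x$. The Markov chain tree theorem states that $\mu(x)$ is proportional to $\sum_\tau w_\tau(x)$.

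Changing the root from $y$ to $x$ reverses only the edges on the path between them. For each edge,

$$\frac{P_{\beta,l}(u,v)}{P_{\beta,l}(v,u)}=\frac{D(v)}{D(u)}\exp\big(-\beta\Delta_{uv}+d_{\beta,l}(u,v)\big).$$

Hence

$$\frac{w_\tau(x)/D(x)}{w_\tau(y)/D(y)}=\exp\Big(\beta\big(f(y)-f(x)\big)+\sum d_{\beta,l}(u,v)\Big),\tag{3}$$

where the sum runs along the path from $y$ to $x$ in $\tau$. This sum has at most $\ell$ terms. The asserted bounds therefore hold for each tree, and they persist after summation over trees. □

Let $\mu_k$ be the stationary distribution of $P_k$, and write $\mu_k(\varphi)=\sum_x\mu_k(x)\varphi(x)$. We pass from stationary distributions to visit counts through the Poisson equation, a standard device in stochastic approximation (Benveniste et al. 1990). We need an error of order $o(B_k)$, which is smaller than the usual $o(k)$ when the temperature grows.

**Lemma 3.** *Suppose that Assumptions 1 through 4 hold and $B_k\to\infty$. Let $\varphi:\mathcal S\to\mathbb R$. Then $\mu_j$ converges to the stationary distribution of $P_{1/T,L}$, and there is a convergent sequence of functions $u_j$ with*

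$$u_j-P_ju_j=\varphi-\mu_j(\varphi),\qquad\sum_{j<k}\|u_{j+1}-u_j\|=o(B_k).\tag{4}$$

*Moreover, there is a martingale $\{M_k\}$ with $M_0=0$ and uniformly bounded increments such that*

$$\sum_{j=1}^k\varphi(X_j)=\sum_{j=1}^k\mu_j(\varphi)+M_k+o(B_k).\tag{5}$$

**Proof.** Let $\bar\beta=\sup_k\beta_k$. All the $P_j$ belong to the compact convex set $\mathcal P$ of stochastic matrices satisfying $P(x,z)\ge e^{-\bar\beta m}R(x,z)$. Every $P\in\mathcal P$ is irreducible. Therefore the inverses in

$$\mu_P=\mathbf 1^\top(I-P+\mathbf 1\mathbf 1^\top)^{-1},\qquad u_P=(I-P+\mathbf 1\mu_P)^{-1}\varphi$$

exist, $\mu_P$ is the stationary distribution of $P$, and $u_P-Pu_P=\varphi-\mu_P(\varphi)$. Aperiodicity is not required. Both maps are rational and have no poles on $\mathcal P$, so they are Lipschitz there. Set $u_j=u_{P_j}$.

By Lemma 1(a) and (b), $P_j\to P_{1/T,L}$ and

$$\|P_{j+1}-P_j\|\le m|\beta_{j+1}-\beta_j|+o(\beta_j)+o(\beta_{j+1}).$$

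Since $\{\beta_j\}$ is bounded and monotone, the sum over $j<k$ is $o(B_k)$. This proves the convergence assertions and (4).

Finally, let $M_k=\sum_{j\le k}[u_j(X_{j+1})-P_ju_j(X_j)]$. By (4), the remainder in (5) is

$$u_1(X_1)-u_k(X_{k+1})+\sum_{j=2}^k(u_j-u_{j-1})(X_j)=o(B_k).\qquad\square$$

We can now state the main result.

**Theorem 4.** *Let $\{T_k\}$ and $\{L_k\}$ satisfy Assumption 4. Algorithm 1 converges for every problem satisfying Assumptions 1 through 3 if and only if*

$$L_kT_k\to\infty\tag{6}$$

*and*

$$\sum_{i=1}^\infty\exp(-\varepsilon\gamma_{2^i})<\infty\quad\text{for every }\varepsilon>0.\tag{7}$$

*Furthermore, if (6) holds, then for each problem there are $C,c>0$ such that, for all $k$,*

$$P\{X_j^*\notin\mathcal S^*\text{ for some }j\in[k,2k]\}\le Ce^{-c\gamma_k}.\tag{8}$$

**Proof.** *Sufficiency.* Assume (6). If $\{B_k\}$ is bounded, then (8) is trivial, so assume that $B_k\to\infty$. Fix $x^*\in\mathcal S^*$. For $x\notin\mathcal S^*$, put

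$$g_x=f(x)-f(x^*),\qquad\varphi_x=\frac{1_{\{x^*\}}}{D(x^*)}-\frac{1_{\{x\}}}{D(x)}.$$

Then $\sum_{j\le k}\varphi_x(X_j)=U_k(x^*)-U_k(x)$, which is nonpositive if $X_k^*=x$. Lemmas 1(d) and 2 give

$$\mu_j(\varphi_x)=\frac{\mu_j(x)}{D(x)}\Big(e^{\beta_j(g_x+o(1))}-1\Big).\tag{9}$$

Since $\mu_j(x)$ has a positive limit, there is $c_1>0$ such that $\mu_j(\varphi_x)\ge2c_1\beta_j$ for large $j$. By (5), if $k$ is large and $X_j^*=x$ for some $j\in[k,2k]$, then $M_j\le-c_1B_j\le-c_1B_k$.

If $b$ bounds the increments of $\{M_j\}$, the maximal Azuma–Hoeffding inequality gives

$$P\Big\{\min_{j\le2k}M_j\le-c_1B_k\Big\}\le\exp\Big(-\frac{c_1^2B_k^2}{4kb^2}\Big).$$

Summing over $x$ proves (8). If (7) also holds, convergence follows from (8) with $k=2^i$ and the Borel–Cantelli lemma.

*Necessity of (6).* If (6) fails, then $L$ and $T$ are both finite. Let $\mathcal S=\{1,2\}$ and $H(1)=0$. Let $H(2)$ equal $2/p$ with probability $p$ and $-1$ otherwise. Then $f(2)=1+p$, so $\mathcal S^*=\{1\}$. With $q=(1-p)^L$, we have

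$$a_{1/T,L}(1,2)\ge q,\qquad a_{1/T,L}(2,1)\le qe^{-1/T}+1-q.$$

For small $p$ the first probability exceeds the second, and so the stationary distribution of $P_{1/T,L}$ favors state 2. Since $M_k/k\to0$ almost surely, (5) shows that $X_k^*=2$ for all large $k$, almost surely.

*Necessity of (7).* Suppose that the series diverges for some $\varepsilon>0$. Then $T=\infty$, since otherwise $\gamma_k$ grows linearly. Thus $\beta_k$ decreases to zero, $B_k=o(k)$, and $B_{rk}\le rB_k$ for every positive integer $r$.

Let $\{S_i\}$ be a simple symmetric random walk, and put $b_i=B_i+\sqrt i$. We first show that, for some $\lambda>0$,

$$\limsup_{i\to\infty}S_i/b_i\ge\lambda/4\quad\text{a.s.}\tag{10}$$

The standard lower bound for binomial tails provides an absolute constant $c_0>0$ such that

$$P\{S_r\ge t\}\ge c_0\exp\big(-t^2/(c_0r)\big)\qquad\text{for }0\le t\le r/8.$$

Choose $\lambda$ with $2\lambda^2\le c_0\varepsilon$. Since $b_r=o(r)$ and $b_r^2/r\le2(\gamma_r+1)$, the independent events

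$$\{S_{2r}-S_r\ge\lambda b_r\},\qquad r=2,4,8,\ldots,$$

have probabilities with a divergent sum. Infinitely many of them therefore occur, almost surely. Since $b_r\le b_{2r}\le2b_r$, it follows that $\limsup_i|S_i|/b_i\ge\lambda/4$. By Kolmogorov's zero–one law, $\limsup_iS_i/b_i$ and $\limsup_i(-S_i)/b_i$ are almost surely constant, possibly infinite. They are equal by symmetry, which proves (10).

Now consider the path $1-0-2$ with unit weights, no noise, and $X_1=0$. Set $f(1)=0$ and $f(0)=f(2)=\eta$, where $\eta=\lambda/48$. Every move from state 0 is accepted, and state 0 is visited infinitely often. Score each of these moves $+1$ if it leads to state 2 and $-1$ otherwise. The partial sums $S_i$ of the scores form a simple symmetric random walk.

Let $J_k$ be the number of rejections in the first $k$ iterations. Rejections occur only at state 1, with conditional probability at most $\eta\beta_k$ in iteration $k$. Hence $\exp(J_k-2\eta B_k)$ is a nonnegative supermartingale. There is therefore an almost surely finite random variable $\Gamma$ with $J_k\le2\eta B_k+\Gamma$ for all $k$.

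The $i$th move from state 0 reaches its destination at a time $k_i$ satisfying $k_i=2i+J_{k_i-1}$. Since $J_k/k\to0$, we have $k_i\le3i$ for large $i$. For such $i$,

$$U_{k_i}(2)-U_{k_i}(1)=S_i-J_{k_i-1}\ge S_i-6\eta B_i-\Gamma\ge S_i-\frac\lambda8b_i-\Gamma.$$

By (10), the right side is positive infinitely often. Thus $X_k^*\notin\mathcal S^*$ infinitely often, almost surely. □

**Remark 1.** Condition (7) holds whenever $T<\infty$. When $L=\infty$, the sufficiency proof uses only the marginal distributions of $H(x)$ and $H(z)$, so their coupling may change with the direction and the iteration. Theorem 4 of Alrefaei and Andradóttir (1999) is thus recovered in full, with an error probability that is exponentially small in $k$.

**Remark 2.** Let $L_k=1$, and let $T_k$ increase to infinity. Since $\gamma_k\ge k/T_k^2$, convergence holds for every problem if

$$T_k=o\big(\sqrt{k/\log\log k}\big).$$

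If instead $T_k\sim c\sqrt{k/\log\log k}$, then $\gamma_k\sim4c^{-2}\log\log k$, and (7) fails however small $c>0$ is. In particular, $T_k=k^a$ with $a\ge0$ works for every problem exactly when $0<a<1/2$. The form of (7) is familiar from Prokhorov's criterion for the strong law of large numbers.

## 3. A Variant with Deterministic Candidates

The last example has no simulation noise, and its failure is caused by the random choice of candidates. We now remove this randomness with the rotor-walk mechanism (see Holroyd and Propp 2010).

For each $x$, fix a sequence $z_x(1),z_x(2),\ldots$ in $N(x)$ such that

$$\sup_r\big|\#\{i\le r:z_x(i)=z\}-rR(x,z)\big|<\infty\qquad\text{for all }z\in N(x).\tag{11}$$

For equal weights, it suffices to cycle through $N(x)$. For general weights, such sequences exist by Tijdeman (1980).

**Algorithm 2**

*Steps 0, 1, 3, and 4:* As in Algorithm 1.

*Step 2:* If $X_k=x$, set $Z_k=z_x(V_k(x))$.

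**Theorem 5.** *Let $\{T_k\}$ and $\{L_k\}$ satisfy Assumption 4. Algorithm 2 converges for every problem satisfying Assumptions 1 through 3 if and only if*

$$L_kT_k\to\infty\qquad\text{and}\qquad\sum_k1/T_k=\infty.$$

*In that case, for each problem and each choice of sequences satisfying (11), there are $C,c>0$ such that*

$$P\{X_j^*\notin\mathcal S^*\text{ for some }j\ge k\}\le Ce^{-cB_k}\qquad\text{for all }k.$$

**Proof.** The two algorithms coincide when $n=2$, so (6) is necessary by the example in the proof of Theorem 4. If $\sum_k\beta_k<\infty$, take two states with $H(1)=0$, $H(2)=1$, and $X_1=2$. With probability at least $\exp(-\sum_k\beta_k)$, no move is ever rejected. On that event $X_k^*=2$ for all odd $k$.

Now assume both conditions. Let $I_j(x,z)$ indicate the event $\{X_j=x,Z_j=z\}$, and put $F_k(x,z)=\sum_{j\le k}I_j(x,z)$. Let $J_k(x,z)$ be the number of these proposals that are rejected, and define

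$$Q_k(x,z)=J_k(x,z)-\sum_{j\le k}I_j(x,z)\big(1-a_j(x,z)\big).$$

A Bernoulli variable $\chi$ with mean $p$ satisfies $Ee^{\theta(\chi-p)}\le e^{p\theta^2}$ for $|\theta|\le1$. Since $1-a_j\le m\beta_j$, the process $\exp(\theta Q_k(x,z)-m\theta^2B_k)$ is a supermartingale for such $\theta$. For $0<\delta\le m$, take $\theta=\pm\delta/(2m)$. The maximal inequality for nonnegative supermartingales gives

$$P\{|Q_j(x,z)|>\delta B_j\text{ for some }j\ge k\}\le2e^{-\delta^2B_k/(4m)}.$$

It therefore suffices to prove the following deterministic claim: for a small enough $\delta$ and all large $k$, the inequality $\|Q_k\|\le\delta B_k$ implies $X_k^*\in\mathcal S^*$. We assume this inequality below. The implied constants do not depend on $\delta$.

By (11), and because entries into and exits from a state alternate, we have at every time $j$

$$F_j(x,z)=R'(x,z)U_j(x)+O(1),\tag{12}$$

$$\sum_{z\in N(x)}\big[(F_j-J_j)(x,z)-(F_j-J_j)(z,x)\big]=O(1).\tag{13}$$

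*The case $T<\infty$.* Here $L=\infty$ and $P_j\to A=P_{1/T,\infty}$. The stationary distribution of $A$ is $\pi(x)\propto D(x)e^{-f(x)/T}$. By (12) and the definition of $Q_k$,

$$(F_k-J_k)(x,z)=V_k(x)A(x,z)+O(\delta k)+o(k).$$

Equation (13) now gives $(V_k/k)(I-A)=O(\delta)+o(1)$. Since $A$ is irreducible and $V_k/k$ is a probability vector, $V_k/k=\pi+O(\delta)+o(1)$. The maximizers of $\pi/D$ are exactly the optimal states, so the claim follows.

*The case $T=\infty$.* Let $\mathcal Lu(x)=\sum_zR'(x,z)(u(x)-u(z))$. Equations (12) and (13) give

$$\mathcal LU_j(x)=\sum_{z\in N(x)}\big[J_j(x,z)-J_j(z,x)\big]+O(1).\tag{14}$$

The kernel of $\mathcal L$ consists of the constants, and $\sum_xD(x)(U_j(x)-j/W)=0$. Hence $U_j-j/W$ is a fixed linear function of the array $J_j$, up to a bounded error. By (12), the same is true of $F_j(x,z)-jR'(x,z)/W$.

Let $\chi_j$ indicate a rejection in iteration $j$. Taking differences in $j$, we obtain

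$$I_j(x,z)=R'(x,z)/W+O(\chi_j)+\omega_j-\omega_{j-1},$$

where $\{\omega_j\}$ is uniformly bounded. Multiply this by $\beta_j$ and sum over $j\le k$. The $\omega$ terms contribute $O(1)$, by summation by parts. Also, $\sum_{j\le k}\chi_j\le(m+n^2\delta)B_k$. Hence, for every fixed $j_0$,

$$\sum_{j\le k}\beta_j\chi_j\le j_0\beta_1+\beta_{j_0}(m+n^2\delta)B_k.$$

Since $\beta_{j_0}$ can be made arbitrarily small, this sum is $o(B_k)$. We conclude that

$$\sum_{j\le k}\beta_jI_j(x,z)=B_kR'(x,z)/W+o(B_k).$$

Lemma 1(c) now gives

$$J_k(x,z)=\alpha(x,z)R'(x,z)B_k/W+O(\delta B_k)+o(B_k).$$

Substituting this into (14) and using $\alpha(x,z)-\alpha(z,x)=\Delta_{xz}$, we find that $\mathcal L(U_k+B_kf/W)=O(\delta B_k)+o(B_k)$. Therefore, for $x^*\in\mathcal S^*$ and $x\notin\mathcal S^*$,

$$U_k(x^*)-U_k(x)=B_k\big(g_x/W+O(\delta)+o(1)\big).$$

This is positive for small $\delta$ and large $k$, which proves the claim. □

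**Remark 3.** With $L_k=1$ and $T_k$ increasing to infinity, the error probability of Algorithm 2 is at most $C\exp(-ck/T_k)$. The temperature may grow arbitrarily slowly, and only first moments are needed. By the lower bound of Kagrecha et al. (2022) mentioned in §1, no procedure has an error probability that is exponentially small in the number of observations for every problem.

## 4. Constant Temperature and Constant Sample Size

By Theorem 4, no fixed finite pair $(L,T)$ works for all problems. For a given problem, however, every fixed $L$ works at a high enough constant temperature. Under sub-Gaussian noise we can say how large $LT$ must be. This addresses the question about fixed sample sizes raised in Remark 5 of Alrefaei and Andradóttir (1999). Let $g=\min_{x\notin\mathcal S^*}g_x$.

**Theorem 6.** *Suppose that Assumptions 1 through 3 hold and that Algorithm 1 uses $T_k=T<\infty$ and $L_k=L<\infty$.*

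*(a) For every problem and every $L$, there is $T_0$ such that the algorithm converges whenever $T\ge T_0$.*

*(b) Suppose that $E\exp\big(t(H(z)-H(x)-\Delta_{xz})\big)\le e^{\sigma^2t^2}$ for all real $t$ and all neighbors $x,z$. Then the algorithm converges whenever*

$$LT>\ell\sigma^2/g.$$

*(c) Let the graph be a path with $\ell\ge3$ edges, and let the observations have independent $N(0,\sigma^2)$ errors. If $g>0$ and $LT<(\ell-2)\sigma^2/g$, then there is an objective function with gap $g$ for which, almost surely, $X_k^*\notin\mathcal S^*$ for all large $k$.*

*In (a) and (b), $P\{X_k^*\notin\mathcal S^*\}\le Ce^{-ck}$ for some $C,c>0$.*

**Proof.** Let $\beta=1/T$, and let $\mu$ be the stationary distribution of $P_{\beta,L}$. If

$$\ell\,\|d_{\beta,L}\|<\beta g,\tag{15}$$

then Lemma 2 gives $\mu(\varphi_x)>0$ for all $x\notin\mathcal S^*$. Equation (5) and the Azuma–Hoeffding inequality then yield the exponential bound, and hence convergence. By (2), $d_{\beta,L}=o(\beta)$ as $\beta\to0$. Thus (15) holds for large $T$, which proves (a).

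For (b), let $Y=\bar\xi_L(x,z)$, and note that

$$e^{-\beta Y^+}=e^{-\beta Y}\,e^{-\beta(-Y)^+}.$$

The first factor is decreasing in $Y$ and the second is nondecreasing, so their covariance is nonpositive. Hence $a_{\beta,L}(x,z)\le E[e^{-\beta Y}]\,a_{\beta,L}(z,x)$, and therefore

$$d_{\beta,L}(x,z)\le\log Ee^{-\beta(Y-\Delta_{xz})}\le\beta^2\sigma^2/L.$$

By antisymmetry, $\|d_{\beta,L}\|\le\beta^2\sigma^2/L$. The hypothesis of (b) now implies (15).

For (c), number the states $0,\ldots,\ell$ along the path. Set $f(i)=iK$ for $i<\ell$ and $f(\ell)=g$, where $K>g$. Let $G\sim N(0,2\sigma^2/L)$. As $\Delta_{xz}\to\infty$, monotone convergence gives

$$e^{\beta\Delta_{xz}}a_{\beta,L}(x,z)=E\min\{e^{\beta\Delta_{xz}},e^{-\beta G}\}\to e^{\beta^2\sigma^2/L},$$

while $a_{\beta,L}(z,x)\to1$. Consequently, as $K\to\infty$, the distortion $d_{\beta,L}(i,i+1)$ tends to $\beta^2\sigma^2/L$ on the first $\ell-1$ edges and to $-\beta^2\sigma^2/L$ on the last.

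The path is its own unique spanning tree, so (3) gives

$$\log\frac{\mu(\ell)/D(\ell)}{\mu(0)/D(0)}\to-\beta g+(\ell-2)\frac{\beta^2\sigma^2}{L}>0.$$

Fix $K$ so large that the left side is positive. By the ergodic theorem, $U_k(\ell)>U_k(0)$ for all large $k$, almost surely. Since $\mathcal S^*=\{0\}$, this proves (c). □

**Remark 4.** The noise in (c) satisfies the moment condition in (b). The threshold $\ell\sigma^2/g$ is therefore sharp on paths up to the factor $1-2/\ell$. It does not involve the depths of the local minima.

## 5. Exact Rates of Convergence

We now show that $\gamma_k$ is the correct scale in (8), and we identify the constant. We use the Gärtner–Ellis theorem in the following form (Dembo and Zeitouni 1998, Theorem 2.3.6). If $r_k\to\infty$ and $r_k^{-1}\log Ee^{tr_kY_k}\to\Lambda(t)$ for all real $t$, with $\Lambda$ finite and differentiable, then $\{Y_k\}$ satisfies the large deviation principle with speed $r_k$ and rate function $\Lambda^*(y)=\sup_t\{ty-\Lambda(t)\}$.

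**Lemma 7.** *Let $\psi,h_1,\ldots,h_k$ be functions on $\mathcal S$. Let $c_j,\varepsilon_j$ be numbers such that $\|\psi+\log(P_je^{h_j})-h_j-c_j\|\le\varepsilon_j$ for $j\le k$. Then Algorithm 1 satisfies*

$$\Big|\log Ee^{\sum_{j\le k}\psi(X_j)}-\sum_{j\le k}c_j\Big|\le\sum_{j\le k}\varepsilon_j+\|h_1\|+\|h_k\|+\sum_{j<k}\|h_{j+1}-h_j\|.$$

**Proof.** The product $\prod_{j\le k}e^{h_j(X_{j+1})}/(P_je^{h_j})(X_j)$ has mean one. By the hypothesis and telescoping, its logarithm differs from $\sum_{j\le k}(\psi(X_j)-c_j)$ by at most the stated bound. □

Regard the graph as an electrical network with conductances $R'$, and let $\rho_x$ be the effective resistance between $x$ and $x^*$. That is, $\rho_x=u(x^*)-u(x)$ for any solution of $\mathcal Lu=1_{\{x^*\}}-1_{\{x\}}$.

Part (a) of the next theorem is an application of standard large deviation theory for chains with convergent transition matrices (see Dietz and Sethuraman 2005). Part (b) concerns the heating schedules introduced here.

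**Theorem 8.** *Suppose that Assumptions 1 through 4 hold, $n\ge3$, and $\mathcal S^*=\{x^*\}$. Let $p_k=P\{X_k^*\ne x^*\}$ for Algorithm 1.*

*(a) Suppose that $T<\infty$ and $L=\infty$. Let $\Lambda_x(t)$ be the logarithm of the spectral radius of $\operatorname{diag}(e^{t\varphi_x})P_{1/T,\infty}$. Then*

$$\lim_{k\to\infty}\frac{-\log p_k}{k}=\min_{x\ne x^*}\max_{t}\{-\Lambda_x(t)\}.$$

*(b) Suppose that $T=\infty$ and $\gamma_k\to\infty$, with any $L\le\infty$. Then*

$$\lim_{k\to\infty}\frac{-\log p_k}{\gamma_k}=\min_{x\ne x^*}\frac{(f(x)-f(x^*))^2}{2W\big(2\rho_x-1/D(x)-1/D(x^*)\big)}.$$

*Both limits are positive and finite, and they depend on the observations only through $f$.*

**Proof.** Let $\Phi_k(x)=\sum_{j\le k}\varphi_x(X_j)$. Then

$$\max_{x\ne x^*}P\{\Phi_k(x)<0\}\le p_k\le\sum_{x\ne x^*}P\{\Phi_k(x)\le0\}.$$

It suffices to fix $x$ and show that both probabilities have the exponent given by the corresponding term of the minimum. Write $\varphi=\varphi_x$ and $\Phi_k=\Phi_k(x)$.

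(a) Let $A=P_{1/T,\infty}$, with stationary distribution $\pi$. Let $e^h$ be a positive right Perron eigenvector of $\operatorname{diag}(e^{t\varphi})A$. Since $P_j\to A$, Lemma 7 applies with $\psi=t\varphi$, $h_j=h$, $c_j=\Lambda_x(t)$, and $\varepsilon_j\to0$. Hence

$$k^{-1}\log Ee^{t\Phi_k}\to\Lambda_x(t).$$

The Perron eigenvalue is simple, so $\Lambda_x$ is differentiable and $\Lambda_x'(0)=\pi(\varphi)>0$.

Some neighbor $y$ of $x$ satisfies $\varphi(x)+\varphi(y)<0$. Any neighbor other than $x^*$ will do. If $N(x)=\{x^*\}$, then connectedness and $n\ge3$ imply $D(x^*)>D(x)$, so $y=x^*$ will do. The cycle through $x$ and $y$ gives

$$2\Lambda_x(t)\ge t\big(\varphi(x)+\varphi(y)\big)+\log\big(A(x,y)A(y,x)\big),$$

and the right side tends to infinity as $t\to-\infty$.

Thus zero is interior to the range of $\Lambda_x'$, so $\Lambda_x^*$ is finite and continuous near zero. It is also nonincreasing to the left of $\pi(\varphi)$. By the Gärtner–Ellis theorem, both probabilities have exponent $\Lambda_x^*(0)=\max_t\{-\Lambda_x(t)\}\in(0,\infty)$.

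(b) Here $P_j\to R$, whose stationary distribution is $\mu_\infty=D/W$. By (9),

$$\mu_j(\varphi)=\beta_j\big(g_x/W+o(1)\big).$$

Let $u_j\to u$ be the functions of Lemma 3, so that $u-Ru=\varphi$. Define

$$v_j=P_j(u_j^2)-(P_ju_j)^2,\qquad v=R(u^2)-(Ru)^2,\qquad s^2=\mu_\infty(v).$$

Since $\mathcal Lu=D\varphi=1_{\{x^*\}}-1_{\{x\}}$, we have $u(x^*)-u(x)=\rho_x$. Therefore

$$s^2=\mu_\infty(u^2)-\mu_\infty\big((u-\varphi)^2\big)=\frac{2\rho_x-1/D(x)-1/D(x^*)}{W}.\tag{16}$$

We check that $s^2>0$. By the maximum principle, $u(x)\le u\le u(x^*)$. Hence

$$1=\sum_zR'(x,z)\big(u(z)-u(x)\big)\le D(x)\rho_x.$$

Equality requires $u$ to be maximal at every neighbor of $x$. At a neighbor $z\ne x^*$ this is impossible, because $u(z)$ is a weighted average of values that include $u(x)<u(x^*)$. Thus $\rho_x\ge1/D(x)$, with equality only if $N(x)=\{x^*\}$. The same holds with $x$ and $x^*$ interchanged. Since $n\ge3$, the two equalities cannot both hold.

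Now fix $t\in\mathbb R$ and put $\theta=tB_k/k$, which tends to zero. Choose $w$ with $w-Rw=v-s^2$, and set $h_j=\theta u_j+\theta^2w/2$. A Taylor expansion and (4) give, uniformly in $j$,

$$\theta\varphi+\log(P_je^{h_j})-h_j=\theta\mu_j(\varphi)+\frac{\theta^2}{2}(P_jw-w+v_j)+O(|\theta|^3).$$

Here $P_jw-w+v_j\to s^2$ as $j\to\infty$.

Apply Lemma 7 with $\psi=\theta\varphi$ and $c_j=\theta\mu_j(\varphi)+\theta^2s^2/2$. By (4), its error bound is

$$\theta^2o(k)+O(k|\theta|^3)+O(|\theta|)+|\theta|\,o(B_k)=o(\gamma_k).$$

Consequently,

$$\frac1{\gamma_k}\log E\exp\Big(t\gamma_k\frac{\Phi_k}{B_k}\Big)\to\frac{tg_x}{W}+\frac{t^2s^2}{2}.$$

By the Gärtner–Ellis theorem, both probabilities have exponent $g_x^2/(2W^2s^2)$ on the scale $\gamma_k$. Equation (16) completes the proof. □

**Remark 5.** On the complete graph with equal weights, the limit in Theorem 8(b) is $g^2/(4(n-2))$.

**Remark 6.** Visit counts can be asymptotically far more reliable than sample averages. Let $P\{H(x^*)>t\}=t^{-2}$ for $t\ge1$, let $H(x)=3$ at all other states, and start at $x^*$ with $L_k=1$. If the first observation at $x^*$ exceeds $3k$, then its sample average still exceeds 3 after $k$ iterations. The best-average estimate of Alrefaei and Andradóttir (1999, Algorithm 2) is therefore wrong with probability at least $1/(9k^2)$. This is the effect noted by Kagrecha et al. (2022). With the same number of observations and $T_k=\log(k+1)$, our Algorithm 1 is wrong with probability at most $C\exp(-ck/\log^2(k+1))$.

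## 6. Conclusion

For the most-visited-state estimate, the effect of noise is controlled by the product of the sample size and the temperature. Among the schedules of Assumption 4, convergence for all problems holds exactly when this product diverges and the temperature does not rise too quickly. The limit on heating is condition (7) for random candidates and $\sum_k1/T_k=\infty$ for balanced deterministic candidates.

The results have three limitations. They do not cover cooling to zero. With bounded sample sizes they rely on unbiased replications, so they do not apply to steady-state runs of fixed length with initialization bias. Finally, when $T_k\to\infty$, the visit frequencies approach those of the random walk $R$, so the method does not concentrate its effort on good states. We have made no numerical comparisons, and the best balance between $L_k$ and $T_k$ for a given finite budget remains open.
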